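# Safe Improvement over Both the Behavior Policy and the Meta-Policy Costs the Square of Their Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline Meta-RL agent meets a new task with two baselines: the unknown behavior policy that collected the data, and a meta-policy learned on other tasks. Lin et al. (2022) proposed to improve on both by interpolating between them. We determine the unavoidable cost of this goal and show that interpolation is suboptimal. Suppose the occupancy measures of the baselines have relative distance $\kappa$, the effective horizon is $H$, and there are $n$ transitions. For large $n$, the minimax expected shortfall against the better baseline is of order $\min\{\kappa^2,\sqrt\kappa\}\sqrt{H^3/n}$. For small $\kappa$, every rule that selects or mixes the baselines loses order $\kappa\sqrt{H^3/n}$, and so does every rule that is exactly safe against one of them with high confidence. Our algorithm attains the quadratic rate by extrapolating beyond both baselines at several scales. The size of the model class enters only at order $1/n$, up to logarithms. We also prove an instance-dependent bound, with a lower bound that matches it up to logarithmic factors for every choice of dynamics and covered pair of baselines.

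## 1 Introduction

Offline Meta-RL transfers experience from earlier tasks to a new task on which only logged data are available. Transfer can hurt, because the behavior policy $\pi_\beta$ of the new task may be better than the meta-policy $\pi_c$. Lin et al. (2022) therefore regularize toward both policies. Their Theorem 1 states that, with high probability, the output $\hat\pi$ of their method RAC satisfies

$$J(\hat\pi)\ge\max\{J(\pi_c)+\xi_1,\ J(\pi_\beta)+\xi_2\},$$

with positive margins for large regularization weights under a side condition. The margins depend on the output itself and come with no rate in $n$. They also cannot be positive in general (Section 4.1). We therefore study the *expected shortfall*

$$J^*-\mathbb E J(\hat\pi),\qquad J^*:=\max\{J(\pi_\beta),J(\pi_c)\}.$$

Later work offers two ways to control it. One is relative pessimism with $\pi_c$ as the reference (Bhardwaj et al., 2023). The other is to estimate $J(\pi_c)-J(\pi_\beta)$ and keep the winner, which loses about one standard error of that estimate. This leads to the question:

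*Is matching the better of two baselines as hard as finding out which one is better?*

It is not. Our contributions are as follows.

(1) We give an algorithm, SIBE (Safe Improvement By Extrapolation), whose expected shortfall is $O(\Lambda/\sqrt n)+\tilde O(1/n)$ for an explicit instance-dependent quantity $\Lambda$. Its leading term is also at most of order $\min\{\kappa^2,\sqrt\kappa\}\sqrt{H^3/n}$. It knows neither $\pi_\beta$ nor $\kappa$, and it competes with every covered policy (Theorem 1).

(2) We prove that this rate is minimax optimal up to an absolute constant for $\gamma\ge1/2$. For $\kappa\le1$, both approaches above are worse by a factor of order $1/\kappa$ (Theorem 2). As the target shortfall $\zeta$ tends to zero, SIBE needs order $\kappa^4H^3/\zeta^2$ samples, whereas they need at least order $\kappa^2H^3/\zeta^2$.

(3) For all dynamics and all covered pairs of baselines, we construct rewards on which $\Lambda/\sqrt n$ is optimal up to logarithmic factors that do not depend on $n$ (Theorem 3).

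## 2 Related Work

**Safe improvement over one baseline.** Petrik et al. (2016) maximize the worst-case improvement over a set of models. Laroche et al. (2019) fall back on the baseline where data are scarce. The closest later result to Lin et al. (2022) is ARMOR (Bhardwaj et al., 2023), which builds on Cheng et al. (2022). With reference $\pi_c$, concentrability $C$ and model class $\mathcal M$, ARMOR is with high probability no worse than $\pi_c$ and within $O(H^2\sqrt{C\log(|\mathcal M|/\delta)/n})$ of $\pi_\beta$. It uses a weaker notion of coverage than we do and needs no model of $\pi_\beta$. Step 2 of our algorithm is its objective with two baselines. Liu, Snyder and Wei (2026) study related minimax rules for general comparators.

**Several baselines.** Barreto et al. (2017) combine policies using their value functions, and Cheng et al. (2020) do so online. Sohn et al. (2020) learn state-dependent mixtures offline. Liu, Nagarajan, Patterson and White (2026) prove that offline policy selection is as hard as off-policy evaluation in the worst case. Narang et al. (2024) and Jeunen and Ustimenko (2024) lower the cost of comparing similar policies by estimating their difference directly. We go below the cost of comparison by returning policies outside the convex hull of the candidates.

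**Techniques.** Our estimators use marginalized importance weights (see Uehara et al., 2020). Lemma 2 is in the spirit of conservative policy iteration (Kakade and Langford, 2002). The dyadic decomposition comes from real interpolation theory (Bergh and Löfström, 1976), and the stopping rule resembles that of Lepski (1991). Sign rules and their local analysis are classical in treatment choice (Manski, 2004; Hirano and Porter, 2009). Audibert (2007) found a gap between expected and high-probability guarantees for an improper aggregation rule.

## 3 Preliminaries

We consider a discounted MDP with finite state and action sets, discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$ and known initial law $\mu_0$. Rewards lie in $[0,1]$. A *task* consists of a kernel $T(r,s'\mid s,a)$ and a stationary behavior policy $\pi_\beta$, both unknown. The meta-policy $\pi_c$ is stationary, known, and independent of the task's data.

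Let $d^\pi$ be the normalized discounted state-action occupancy of $\pi$, and write

$$d_\beta=d^{\pi_\beta},\quad d_c=d^{\pi_c},\quad d_\circ=\tfrac12(d_\beta+d_c),\quad \Delta=d_c-d_\beta,\quad \kappa=\max_{d_\beta>0}\frac{|\Delta|}{d_\beta}.$$

The data are $n=4m$ independent tuples $(s,a,r,s')$ with law $Q=d_\beta\otimes T$. We also call the task $Q$. An algorithm returns a possibly random stationary policy. Primes and hats mark quantities of tasks $Q'$ and $\hat Q$, except that $\hat\pi$ is the output. We write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Assumption 1.** (i) $d_c\le Cd_\beta$ for a known $C\ge1$. (ii) From $m$ tuples the learner can build a set $\mathcal C$ of tasks that, with probability at least $1-\delta$, contains $Q$ and has Hellinger diameter at most a known $\varepsilon\in[n^{-1/2},1/2]$.

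Part (ii) holds in two standard cases.

- If $Q$ belongs to a finite class $\mathcal Q$, a likelihood version space gives $\varepsilon^2\lesssim\log(|\mathcal Q|/\delta)/n$ (Zhang, 2006).
- For arbitrary tabular tasks with deterministic or binary rewards, a ball around the empirical law gives $\varepsilon^2\lesssim(|\mathcal S|^2|\mathcal A|\log n+\log(1/\delta))/n$ (Cover and Thomas, 2006, Theorem 11.2.1).

**Flows.** A *flow* is a function $g(s,a)$ satisfying $\sum_a g(s',a)=\gamma\sum_{s,a}g(s,a)T(s'\mid s,a)$ for all $s'$. The difference of two occupancies is a flow, even for history-dependent policies. Conversely, if an occupancy plus a flow is a nonnegative function $d$, then $d$ is the occupancy of the stationary policy $\pi(a\mid s)\propto d(s,a)$ (Puterman, 1994, Section 6.9).

Let $V$ be the value function of $\pi_\beta$. Put $Y=r+\gamma V(s')-V(s)$ and $A(s,a)=\mathbb E[Y\mid s,a]$, so that $|Y|,|A|\le H$. For $g$ supported where $d_\beta>0$, define

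$$\|g\|_\beta^2=\sum\frac{g^2}{d_\beta},\qquad \sigma(g)^2=H^2\,\mathbb E_Q\big[(g/d_\beta)^2Y^2\big].$$

Thus $\sigma(g)/\sqrt n$ bounds the standard error of the importance-weighted estimate of the change in return along $g$.

## 4 SIBE: Safe Improvement by Extrapolation

### 4.1 Why Is Interpolation Not Enough?

If $\pi_c$ is optimal, no policy achieves $\xi_1>0$. So the positivity claim of Lin et al. (2022) fails as stated. The positive terms of their $\xi_1$ are multiples of a distance $D(\hat\pi,\pi_c)$, and $\hat\pi$ changes with the regularization weight $\lambda$. By the triangle inequality, their penalty

$$\lambda\alpha D(\pi,\pi_\beta)+\lambda(1-\alpha)D(\pi,\pi_c)$$

exceeds its value at $\pi_c$ by at least $\lambda(1-2\alpha)D(\pi,\pi_c)$. The rest of their objective is Lipschitz in $D$. For $\alpha<1/2$ and large $\lambda$, the output is therefore $\pi_c$, and those positive terms vanish.

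An informal example suggests a different approach. Take one state and two actions with mean rewards $\frac12\pm\theta$. Let $\pi_\beta$ be uniform and $\pi_c(1)=(1+\kappa)/2$. The baselines differ by $\kappa|\theta|$ per step and cannot be ranked when $|\theta|\lesssim n^{-1/2}$. Selection thus loses order $\kappa/\sqrt n$.

The empirically best action lies far beyond both baselines. In the same range of $\theta$, it gains about $c\sqrt n\,\theta^2$ over $\pi_\beta$ in expectation. Its shortfall is at most $\kappa|\theta|-c\sqrt n\,\theta^2\le\kappa^2/(4c\sqrt n)$.

In an MDP there are two obstacles. Different parts of $\Delta$ can be stretched by different amounts, and some not at all. Also, the stretching is done in a learned model, whose error can far exceed the target rate.

### 4.2 Safe Policy Improvement with Extrapolation

For the first obstacle, call a decomposition $\Delta=g_0+\dots+g_N$ into flows *admissible* if $\sum_{j\ge1}2^j|g_j|\le d_\circ/2$ pointwise. The piece $g_j$ can then be stretched by $2^j$ in either direction. Define

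$$\Lambda(Q)=\inf\Big\{\sum_{j=0}^N2^{-j}\sigma(g_j):\ N\ge0,\ (g_j)\text{ admissible}\Big\}.\tag{1}$$

Taking $g_0=\Delta$ shows that $\Lambda\le\sigma(\Delta)$, the cost of direct comparison.

For the second obstacle we use a behavior-regularized improvement step,

$$G(Q)=\max\Big\{H\langle u,A\rangle-\tfrac H2\|u\|_\beta^2:\ u\text{ a flow},\ |u|\le d_\beta\Big\}\ \ge0.\tag{2}$$

Model error has a first-order effect only when the advantages $A$ are large, and then this step gains enough to pay for it.

Set $\ell=\log(e/\varepsilon)$ and $R=H^5C^2\varepsilon^2\ell$. Let $c_0$ be a sufficiently large absolute constant, and take $\operatorname{sign}(0)=1$.

> **Algorithm 1 (SIBE).** Split the data into four batches of size $m$.
>
> 1. Build $\mathcal C$ from batch 1 and delete the tasks that violate Assumption 1(i). If none remain, return $\pi_c$.
> 2. Maximize $\inf_{Q'\in\mathcal C}[J'(\pi)-J'^*]$ over stationary $\pi$. If the maximum is nonnegative, return a maximizer.
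> 3. Choose $\hat Q\in\mathcal C$ with $\Lambda(\hat Q)\le\inf_{\mathcal C}\Lambda+\varepsilon^2$. Let $u$ solve (2) in $\hat Q$, and let $\pi^+$ have occupancy $\hat d_\beta+u$ in $\hat Q$. If $J'(\pi_c)\le J'(\pi'_\beta)$ for all $Q'\in\mathcal C$, return $\pi^+$.
> 4. In $\hat Q$, find a cheapest admissible decomposition $(g_j)$ with $N=\lceil\log_2(1/\varepsilon)\rceil$, and call its cost $\Lambda_N$. Put $p=\Lambda_N/\sqrt m+c_0R$ and $Z_j=H(g_j/\hat d_\beta)\hat Y$, with $0/0=0$.
>    - Let $b$ be the sign of the mean of $Z_0$ on batch 2.
>    - Let $\bar X_k$ be the mean of $\sum_{j\le\min(k,N)}Z_j$ on batch 3. Let $\iota$ be the least $k\ge0$ with $b\bar X_k\le3\cdot2^kp$, and put $q=\min\{1,2^{2-\iota}\}$.
>    - For $j\ge1$, let $\zeta_j$ be the sign of the mean of $Z_j$ on batch 4.
> 5. With probability $q$, return the policy $\pi^\times$ whose occupancy in $\hat Q$ is
> $$d^\times=\hat d_\circ+\frac u4+\sum_{j=1}^N2^j\zeta_jg_j.$$
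> Otherwise return $\pi_c$ if $b=1$, and $\pi^+$ if $b=-1$.

Since $|u|/4\le\hat d_\circ/2$, admissibility gives $0\le d^\times\le2\hat d_\circ$. Hence $\pi^\times$ is well defined.

**Theorem 1.** *Under Assumption 1, the output $\hat\pi$ of SIBE satisfies the following, for an absolute constant $c$.*

*(a)* $\displaystyle \mathbb EJ(\hat\pi)\ge\max\{J(\pi_c),J(\pi_\beta)\}-c\,\frac{\Lambda(Q)}{\sqrt n}-cR-H\delta.$

*(b)* $\displaystyle \mathbb EJ(\hat\pi)\ge\max\{J(\pi_c),J(\pi_\beta)\}-c\min\{\kappa^2,\sqrt\kappa\}\sqrt{\frac{H^3}{n}}-cR-H\delta.$

*(c) With probability at least $1-\delta$, for all $K\ge1$ and all policies $\pi$ with $d^\pi\le Kd_\beta$,*

$$J(\hat\pi)\ge J(\pi)-cH^2\varepsilon\sqrt{C+K}.$$

**Remark 1.** For a finite class and $\delta=1/n$, the remainder is $\tilde O(H^5C^2\log|\mathcal Q|/n)$. The leading term in (b) has no logarithm and does not depend on $|\mathcal S|$, $|\mathcal A|$ or $|\mathcal Q|$.

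**Remark 2.** Part (c) is a guarantee of ARMOR's type. It gives a valid form of the strict improvement sought by Lin et al. (2022). Both margins are positive whenever some policy with $d^\pi\le Kd_\beta$ exceeds $J^*$ by more than $cH^2\varepsilon\sqrt{C+K}$.

### 4.3 Policy Optimization for New Offline RL Tasks

A meta-policy is meant for use on many tasks, so the expected shortfall governs its realized average performance.

**Proposition 1.** *Run SIBE independently on $M$ new tasks that satisfy Assumption 1. With probability at least $1-\delta'$, the average of $J^*-J(\hat\pi)$ is at most the average of the shortfall bounds in Theorem 1(a), plus $H\sqrt{\log(1/\delta')/(2M)}$.*

This follows from Hoeffding's inequality, since the $M$ returns are independent and lie in $[0,H]$.

## 5 Optimality

### 5.1 Worst-Case Performance

Call an algorithm *interpolating* if $\hat\pi(\cdot\mid s)$ is always a convex combination of $\pi_\beta(\cdot\mid s)$ and $\pi_c(\cdot\mid s)$. The weights may depend on the state and on the data.

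**Theorem 2.** *Let $\kappa>0$ and $n\ge(2+\kappa)H$. There are two tasks with three states, two actions and distance $\kappa$, sharing the same rewards and baselines, with the following properties.*

*(a) Every algorithm has expected shortfall at least $\frac\gamma{80}\min\{\kappa^2,\sqrt\kappa\}\sqrt{H^3/n}$ on one of them.*

*(b) Put $\rho=\frac\gamma{40}\min\{\kappa,\sqrt\kappa\}\sqrt{H^3/n}$. Every interpolating algorithm has expected shortfall at least $\rho$ on one of them. The same holds for every algorithm that, on both tasks, is no worse than one designated baseline with probability at least $1-\min\{\kappa^2,1\}/32$.*

*(c) For every algorithm, $\Pr(J^*-J(\hat\pi)\ge\rho)\ge1/4$ on one of them.*

Part (a) matches Theorem 1(b). Part (b) applies to selection and to mixing. It also applies to ARMOR run at the stated confidence level, so our improvement is over these methods and not only over their known bounds. Part (c) shows that the quadratic rate has no high-probability version on a single task.

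### 5.2 Instance-Dependent Performance

Fix any transitions and any baselines with $d_c\le Cd_\beta$ and $\Delta\ne0$. Let $\mathcal X$ be the support of $d_\beta$, and put $d_{\min}=\min_{\mathcal X}d_\circ$. Let $Q_0$ have fair-coin rewards on $\mathcal X$ and zero rewards elsewhere. On $\mathcal X$ we then have $Y=r-\frac12$, so $\sigma(g)=\frac H2\|g\|_\beta$. Define

$$e(t)=\min\{\sigma(\Delta-g):g\text{ a flow},\ |g|\le td_\circ\},\qquad\Gamma=\max_{t\ge0}t\,e(t).$$

The function $e$ is continuous, positive at $0$, and zero for $t\ge2$. So the maximum is attained and positive.

**Theorem 3.** *There are tasks $Q_n^\pm$, which differ from $Q_0$ only in their reward means and converge to it, such that*

$$\liminf_{n\to\infty}\ \sqrt n\ \inf_{\rm algorithms}\ \max_{Q_n^\pm}\big(J^*-\mathbb EJ(\hat\pi)\big)\ \ge\ \frac{\Gamma}{8+4\sqrt{2\log(1/d_{\min})}}$$

*and*

$$\lim_{n\to\infty}\Lambda(Q_n^\pm)=\Lambda(Q_0)\lesssim\Gamma\log^2\big(2+\sigma(\Delta)/\Gamma\big).$$

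**Remark 3.** The gain does not require the baselines to be uniformly close. Suppose there are two actions that do not affect transitions, with state occupancy $\nu$. Let $\pi_\beta$ be uniform and $\pi_c(1\mid s)=(1+\vartheta_s)/2$. Flows are then the functions with $g(s,1)=-g(s,2)$, so

$$e(t)=\tfrac H2\big\|(|\vartheta|-t(1-|\vartheta|/2))_+\big\|_{L^2(\nu)}.$$

Since $t(|\vartheta|-t/2)_+\le\vartheta^2/2$, we get $\Gamma\le\frac H4\|\vartheta\|_{L^4(\nu)}^2$. Direct comparison costs $\sigma(\Delta)=\frac H2\|\vartheta\|_{L^2(\nu)}$.

## 6 Conclusion

Matching the better of two nearby baselines in expectation is easier than ranking them. The optimal cost is quadratic in their distance, and attaining it requires extrapolation.

Three limitations remain. SIBE optimizes over a confidence set, and we do not claim that it is computationally efficient. The remainder $R$ is not optimized: for a finite class with $\kappa\le1$ and $C=2$, the leading term dominates once $n\gtrsim H^7\log^2|\mathcal Q|/\kappa^4$, up to logarithms. Finally, Theorem 3 leaves logarithmic gaps.

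## Appendix A. Preliminaries

Let $P,P'$ be laws with $h=h(P,P')$. Their total variation distance is at most $h$. The identity $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ with Cauchy–Schwarz gives the first inequality below, and the triangle inequality gives the second:

$$|\mathbb E_{P'}f-\mathbb E_Pf|\le2h\|f\|_{L^2(P)}+h^2\|f\|_\infty,\qquad\|f\|_{L^2(P')}\le\|f\|_{L^2(P)}+h\|f\|_\infty.\tag{3}$$

For every function $f$ of the state and every policy $\pi$, telescoping gives

$$J(\pi)=\mathbb E_{\mu_0}f+H\,\mathbb E_{d^\pi\otimes T}[r+\gamma f(s')-f(s)].\tag{4}$$

In particular, $J(\pi)-J(\pi_\beta)=H\langle d^\pi-d_\beta,A\rangle$.

The first lemma transfers occupancies and returns between nearby tasks.

**Lemma 1.** *Suppose $h(Q,Q')\le\varepsilon$. Then $\mathbb E_{d_\beta}h^2(T,T')\le4\varepsilon^2$ and $|J(\pi_\beta)-J'(\pi'_\beta)|\le H\varepsilon$. If $\pi$ is stationary and $d^\pi\le Kd_\beta$, then*

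$$h(d^\pi,d'^\pi)\le4H\sqrt K\varepsilon,\qquad|J(\pi)-J'(\pi)|\le4H^2\sqrt K\varepsilon.$$

*Proof.* The first claim follows from $h(d_\beta\otimes T,d_\beta\otimes T')\le h(Q,Q')+h(d'_\beta,d_\beta)\le2\varepsilon$. The second follows from $J(\pi_\beta)=H\mathbb E_Qr$.

Put $y=h(d^\pi\otimes T,d'^\pi\otimes T')$. The law $d^\pi$ is a mixture of $\mu_0\otimes\pi$, with weight $1-\gamma$, and of the law of the next state-action pair, with weight $\gamma$. The same is true of $d'^\pi$. Joint convexity of $h^2$ and data processing give $h(d^\pi,d'^\pi)\le\sqrt\gamma\,y$. The triangle inequality then gives $y\le2\sqrt K\varepsilon+\sqrt\gamma\,y$. Since $1-\sqrt\gamma\ge1/(2H)$, we get $y\le4H\sqrt K\varepsilon$. Both remaining claims follow. ∎

The next lemma shows that large advantages make the gain in (2) large.

**Lemma 2.** *In every task, $\|A\|_{L^2(d_\beta)}^2\le4H\ell\,G+H^2\varepsilon^2$.*

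*Proof.* Let $t_0=\lceil2H\log(1/\varepsilon)\rceil$, so that $t_0\le2H\ell$ and $\gamma^{t_0}\le\varepsilon^2$. Draw $\tau$ uniformly from $\{0,\dots,t_0-1\}$. Consider the policy that follows $\pi_\beta$, except that at time $\tau$ it plays $\pi_\beta(a\mid s)(1+A(s,a)/H)$. This is a distribution because $|A|\le H$ and $A$ has mean zero under $\pi_\beta(\cdot\mid s)$.

Write its occupancy as $d_\beta+u$, and put $S=\mathbb E_{\pi_\beta}[\gamma^\tau A(s_\tau,a_\tau)^2]$. Its gain over $\pi_\beta$ is $H\langle u,A\rangle=S/H$.

Let $t$ be an independent time with $\Pr(t\ge i)=\gamma^i$. A change of measure gives

$$\frac{u(s,a)}{d_\beta(s,a)}=\mathbb E_{\pi_\beta}\Big[\mathbf 1\{\tau\le t\}\frac{A(s_\tau,a_\tau)}H\ \Big|\ (s_t,a_t)=(s,a)\Big].$$

Hence $|u|\le d_\beta$, and Jensen's inequality gives $\|u\|_\beta^2\le S/H^2$. It follows that $G\ge S/(2H)$. Finally, $\|A\|^2_{L^2(d_\beta)}\le t_0S/H+\gamma^{t_0}H^2\le 2t_0G+H^2\varepsilon^2$. ∎

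The last lemma quantifies the expected gain from following an empirical sign.

**Lemma 3.** *Let $\bar Z$ be the mean of $m$ i.i.d. variables bounded in absolute value by $B$. Suppose $\bar Z$ has mean $x$ and standard deviation $s$. Then for all $t\in[0,\frac12]$,*

$$x\,\mathbb E\operatorname{sign}\bar Z\ \ge\ t|x|-t^2s-4B/m.$$

*Proof.* If $|x|\ge2s$, Chebyshev's inequality shows that the left side is at least $|x|/2$.

Suppose $|x|<2s$. The Berry–Esseen inequality holds with constant $1/2$ (Shevtsova, 2011). Each summand has variance $ms^2$ and third absolute central moment at most $2Bms^2$. So the distribution function of $(\bar Z-x)/s$ is uniformly within $B/(sm)$ of the standard normal one, $\Phi$. Since $2\Phi(y)-1\ge y/4$ on $[0,2]$, the left side is at least

$$|x|\Big(\frac{|x|}{4s}-\frac{2B}{sm}\Big)\ge\frac{x^2}{4s}-\frac{4B}m\ge t|x|-t^2s-\frac{4B}m.\qquad∎$$

## Appendix B. Proof of Theorem 1

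Condition on batch 1 and assume the event of Assumption 1(ii). Its complement contributes at most $H\delta$ to the expected shortfall. If Step 2 returns, then $J(\hat\pi)\ge J^*$. In B.1–B.3 we assume that it does not, and write $G=G(\hat Q)$.

### B.1 Absorbing the model error

Let $\tilde A(s,a)$ be the conditional mean of $\hat Y$ under the true kernel. Then $|\tilde A|\le H$, and $|\tilde A-\hat A|\le H\,h(T,\hat T)$ at each pair. Lemmas 1 and 2 give, in $L^2(\hat d_\beta)$,

$$\|\tilde A-\hat A\|\le2H\varepsilon,\qquad\|\tilde A\|\lesssim\sqrt{H\ell G}+H\varepsilon.\tag{5}$$

Define the linear functional $L(g)=H\,\mathbb E_Q[(g/\hat d_\beta)\hat Y]$. If $|g|\le2C\hat d_\beta$, then (3) gives

$$|L(g)-H\langle g,\tilde A\rangle|\le2CH\big(2\varepsilon\|\tilde A\|+H\varepsilon^2\big).\tag{6}$$

Put $v_0=\mathbb E_{\mu_0}\hat V$. By (4), $J(\pi)=v_0+H\langle d^\pi,\tilde A\rangle$. If $\pi$ is stationary and $\hat d^\pi\le2C\hat d_\beta$, then Lemma 1 and (3) give

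$$H|\langle d^\pi-\hat d^\pi,\tilde A\rangle|\le16H^2C\varepsilon\|\tilde A\|+32H^4C\varepsilon^2.$$

The same bound holds for $d_\beta-\hat d_\beta$, because $h(d_\beta,\hat d_\beta)\le\varepsilon$. Moreover, (2) and (5) give

$$H\langle u,\tilde A\rangle\ge G+\tfrac H2\|u\|_{\hat\beta}^2-2H^2\varepsilon\|u\|_{\hat\beta}\ge G-2H^3\varepsilon^2.$$

Combine these bounds with (5) and (6). For $\mathcal E=c_1(\sqrt{GR}+R)$ with $c_1$ absolute, and for every such $\pi$, we obtain

$$|J(\pi)-v_0-L(\hat d^\pi)|\le\mathcal E,\qquad|J(\pi_\beta)-v_0-L(\hat d_\beta)|\le\mathcal E,\qquad L(u)\ge G-\mathcal E.\tag{7}$$

The first inequality applies to $\pi_c$, $\pi^+$ and $\pi^\times$. In particular,

$$J(\pi^+)\ge J(\pi_\beta)+G-3\mathcal E\ge J(\pi_\beta)-O(R).\tag{8}$$

If Step 3 returns, then $J^*=J(\pi_\beta)$ and the shortfall is $O(R)$. In B.2 and B.3 we assume that Step 4 is reached.

### B.2 The gain from extrapolation

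Take any admissible decomposition in $\hat Q$. Pad it with zeros if it is short, and merge all levels $j\ge N$ into level $N$. The result is admissible, and its level $N$ costs at most $4^{-N}CH^2\le CH^2\varepsilon^2$. Since $Q\in\mathcal C$, it follows that $\Lambda_N\le\Lambda(Q)+2CH^2\varepsilon^2$. Therefore

$$p\lesssim\Lambda(Q)/\sqrt n+R.\tag{9}$$

With $B=3CH^2$, admissibility gives $|Z_j|\le2^{-j}B$ for all $j\ge0$. Put $x_j=\mathbb E_QZ_j=L(g_j)$ and $X_k=\sum_{j\le\min(k,N)}x_j$. Let $s_j$ be the standard deviation of a batch mean of $Z_j$. By (3), $s_j\le(\hat\sigma(g_j)+2^{-j}B\varepsilon)/\sqrt m$. Using $m^{-1/2}\le2\varepsilon$,

$$p_0:=\sum_{j=0}^N2^{-j}s_j\le\Lambda_N/\sqrt m+9R.$$

Define

$$F_1=\sum_{j=1}^N\Big(2^jx_j\,\mathbb E\zeta_j+\frac{4B}m\Big),\qquad F=F_1+\frac G8.$$

Lemma 3 with $t=0$ shows that each summand is nonnegative. For $j>k\ge0$, Lemma 3 with $t=2^{k-j}$ shows that summand $j$ is at least $2^k|x_j|-4^k2^{-j}s_j$. Hence

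$$\sum_{j>k}|x_j|\le2^{-k}F_1+2^kp_0.$$

Let $x_*=J(\pi_c)-J(\pi_\beta)$. By (7) and the AM–GM inequality, $|x_*-X_N|\le2\mathcal E\le2^{-k}G/8+O(2^kR)$. For a large enough absolute $c_0$, we thus have $p\ge p_0$ and

$$|x_*-X_k|\le2^{-k}F+2^kp\qquad\text{for all }k\ge0.\tag{10}$$

The average return of the two baselines is $J^*-|x_*|/2$. So (7) also gives

$$J(\pi^\times)\ge J^*-\frac{|x_*|}2+\frac G4+\sum_{j\ge1}2^j\zeta_jx_j-3\mathcal E.$$

Since $3\mathcal E\le G/8+O(R)$ and $NB/m\lesssim R$,

$$\mathbb EJ(\pi^\times)\ge J^*-|x_*|/2+F-O(R).\tag{11}$$

### B.3 Safe improvement over both baselines: part (a)

Condition also on $b$, and put $\bar q=\mathbb E[q\mid b]$. Batches 3 and 4 are independent of each other and of $b$. By (8) and (11), the conditional expected shortfall is at most $\mathcal L_b+O(R)$, where

$$\mathcal L_b=(1-\bar q)(-bx_*)_++\bar q\big(|x_*|/2-F\big).$$

Put $W_k=\bar X_k-X_k$. Its standard deviation is at most $\sum_{j\le\min(k,N)}s_j\le2^kp$. The first of these bounds also gives $\sum_{k\ge0}2^{-k}\mathbb E|W_k|\le2p$.

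**Case 1: $bx_*\ge0$.** On the event $\iota=k$, the stopping rule and (10) give

$$|x_*|\le bX_k+F+2^kp\le4\cdot2^kp+|W_k|+F.$$

Since $q\le2^{2-k}$ and $F\ge0$, we have $q(|x_*|/2-F)\le8p+2\cdot2^{-k}|W_k|$. Taking expectations gives $\mathcal L_b\le12p$.

**Case 2: $bx_*<0$.** Here $\mathcal L_b=(1-\bar q/2)|x_*|-\bar qF$. Let $k\ge0$ be the least index with $bX_k\le2^kp$. Chebyshev's inequality gives $\Pr(\iota\le k)\ge3/4$, so

$$\bar q\ge\tfrac34\min\{1,2^{2-k}\}.$$

Suppose $k\ge1$. Then $bX_{k-1}>2^{k-1}p$, and (10) yields

$$|x_*|=b(X_{k-1}-x_*)-bX_{k-1}\le2^{1-k}F.$$

For $k=1$ this gives $\mathcal L_b\le\frac58F-\frac34F\le0$. For $k\ge2$ it gives $\mathcal L_b\le(2^{1-k}-3\cdot2^{-k})F\le0$.

Suppose $k=0$. Then (10) gives $|x_*|\le(-bX_0)_++F+p$. Hence $\mathcal L_b\le\frac58|x_*|-\frac34F\le(-bX_0)_++p$.

In all cases $\mathcal L_b\le12p+(-bX_0)_+$. Because $b$ is the sign of the batch-2 estimate of $X_0$, the term $(-bX_0)_+$ is at most the absolute error of that estimate. Its expectation is at most $s_0\le p$. Thus $\mathbb E\mathcal L_b\le13p$, and (9) proves part (a).

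### B.4 Comparison with covered policies: part (c)

We may take $\pi$ stationary. Put $\eta=H^2\sqrt C\varepsilon$. By Lemma 1, the values of $J^*$ in any two tasks of $\mathcal C$ differ by at most $4\eta$. If Step 2 returns, then

$$J(\hat\pi)-J^*\ge\inf_{Q'\in\mathcal C}[J'(\pi)-J'^*]\ge J(\pi)-J^*-4H^2\sqrt K\varepsilon-4\eta,$$

as required.

Otherwise every stationary policy is strictly below the better baseline in some task of $\mathcal C$. By Lemma 1, for every $Q'\in\mathcal C$,

$$d'^\pi\le Kd'_\beta\ \Longrightarrow\ J'(\pi)\le J'^*+4H^2\sqrt K\varepsilon+4\eta.\tag{12}$$

In particular, $\pi_c$ is below the behavior policy in some task of $\mathcal C$. Hence

$$J'(\pi'_\beta)\ge J'^*-5\eta\qquad\text{for all }Q'\in\mathcal C.\tag{13}$$

If Step 3 does not return either, then likewise $J'(\pi_c)\ge J'^*-5\eta$ for all $Q'\in\mathcal C$.

By (12) for the true task and Lemma 1, it suffices to show that $\hat J(\hat\pi)\ge\hat J^*-O(\eta)$. We have just shown this for $\pi_c$. For $\pi^+$ it follows from (13), since $H\langle u,\hat A\rangle\ge G\ge0$.

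For $\pi^\times$, the reflection $2\hat d_\circ-d^\times$ is an occupancy in $\hat Q$ bounded by $2C\hat d_\beta$. By (12), its return in $\hat Q$ is at most $\hat J^*+O(\eta)$. The returns of $d^\times$ and its reflection add up to those of the two baselines, whose sum is at least $2\hat J^*-5\eta$. This proves part (c).

### B.5 The worst-case rate: part (b)

The term $\Lambda(Q)$ arose only when Step 4 is reached. We may therefore assume (12) and (13).

First, $\Lambda\le\min\{1,8\kappa\}\sigma(\Delta)$. This needs proof only for $0<\kappa\le1/8$. In that case put all of $\Delta$ at the level $j\ge1$ with $1/(8\kappa)<2^j\le1/(4\kappa)$. This is admissible because $2^j|\Delta|\le d_\beta/4\le d_\circ/2$.

Next put $U=r+\gamma V(s')$. Then $Y^2=U^2-V(s)^2-2V(s)Y$ and $U^2\le\gamma^2V(s')^2+2H$. Under any $d^\pi\otimes T$ we have $\mathbb EV(s)^2\ge\gamma\mathbb EV(s')^2$. Hence $\mathbb EY^2\le2H-2\langle d^\pi,VA\rangle$, and so

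$$\mathbb E_{d_\beta\otimes T}Y^2\le2H,\qquad\mathbb E_{d_c\otimes T}Y^2\le2H+2H\langle d_c,|A|\rangle.$$

If $\kappa\le1$, then $\sigma(\Delta)\le\kappa\sqrt{2H^3}$. Thus $\Lambda\lesssim\kappa^2H^{3/2}$, as required.

If $\kappa>1$, then $\kappa\le C$. Use $\Delta^2/d_\beta\le\kappa(d_\beta+d_c)$ and $\langle d_c,|A|\rangle\le1+C\|A\|^2_{L^2(d_\beta)}$ to get

$$\sigma(\Delta)^2\lesssim\kappa H^3\big(1+C\|A\|^2_{L^2(d_\beta)}\big).$$

The maximizer of (2) in the true task gives a policy with occupancy at most $2d_\beta$ and gain at least $G(Q)$. By (12) and (13), $G(Q)\le15\eta$. Lemma 2 then gives $\|A\|^2_{L^2(d_\beta)}\lesssim H\ell\eta$. Using $n^{-1/2}\le\varepsilon$,

$$\frac\Lambda{\sqrt n}\le\frac{\sigma(\Delta)}{\sqrt n}\lesssim\sqrt{\frac{\kappa H^3}n}\,(1+CH\ell\eta)\le\sqrt{\frac{\kappa H^3}n}+R.\qquad∎$$

## Appendix C. Proof of Theorem 2

Put $f=\min\{\frac12,\frac1{1+\kappa}\}$ and $k=\min\{\kappa,1\}$. The initial state $s_0$ has reward zero. It leads to one of two absorbing states, with rewards one and zero, in which the baselines agree. At $s_0$, let $\pi_\beta(1)=f$ and $\pi_c(1)=(1+\kappa)f$.

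For $|\theta|\le1/4$, define task $Q_\theta$ as follows. Action 1 leads to the rewarding state with probability $\frac12+\theta$, and action 2 does so with probability $\frac12-\theta f/(1-f)$. With $z(\pi)=(\pi(1\mid s_0)-f)/(1-f)\in[-1,1]$,

$$J(\pi)=\gamma H\big(\tfrac12+\theta z(\pi)\big),\qquad z(\pi_\beta)=0,\qquad z(\pi_c)=k.$$

The ratio $d_c/d_\beta$ takes the values $1+\kappa$, $1-k$ and $1\pm2\theta k$. So the distance between the baselines is $\kappa$.

Take $\theta>0$. The occupancy $d_\beta$ does not depend on $\theta$ and gives $s_0$ mass $1/H$. For $|a|\le1/4$, the $\chi^2$-divergence between Bernoulli laws with means $\frac12\pm a$ is at most $64a^2/3$. So in either order, the $\chi^2$-divergence between $Q_\theta$ and $Q_{-\theta}$ is at most $128f\theta^2/(3H)$.

Put $\omega=\sqrt{H/(nf)}\le1$. By Pinsker's inequality, the laws $P_\pm$ of the two datasets satisfy $\mathrm{TV}(P_+,P_-)\le5\theta/\omega$. Write $z=z(\hat\pi)$. The expected shortfalls on the two tasks are

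$$\gamma H\theta\,(k-\mathbb E_+z)\qquad\text{and}\qquad\gamma H\theta\,\mathbb E_-z.\tag{14}$$

**Part (a).** Take $\theta=k\omega/20$. Then $\mathbb E_+z-\mathbb E_-z\le2\,\mathrm{TV}\le k/2$. The average of the two shortfalls is at least $\gamma H\theta k/4=\gamma Hk^2\omega/80$, which gives the claim.

**Parts (b) and (c).** These use the pair $Q_{\pm\theta}$ from the same family with $\theta=\omega/10$, so the pair of tasks in the theorem is chosen separately for (a) and for (b)–(c). Now $\mathrm{TV}\le1/2$ and $\gamma H\theta k/4\ge\rho$.

An interpolating algorithm has $z\in[0,k]$, so $\mathbb E_+z-\mathbb E_-z\le k/2$. The average in (14) is then at least $\rho$.

For the second claim of (b), the likelihood ratio of the datasets has second moment at most $e^{128/300}\le2$ in either direction. By Cauchy–Schwarz, an event of probability at most $k^2/32$ under one law has probability at most $k/4$ under the other.

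- If the designated baseline is $\pi_c$, then $P_+(z<k)\le k^2/32$. Hence $P_-(z<k)\le k/4$ and $\mathbb E_-z\ge k/2$.
- If it is $\pi_\beta$, then $P_-(z>0)\le k^2/32$. Hence $\mathbb E_+z\le k/4$.

In each case one shortfall in (14) is at least $\rho$.

For (c), note that $P_+(z\le k/2)+P_-(z>k/2)\ge1/2$. On each of these events, the shortfall in the corresponding task is at least $\gamma H\theta k/2\ge\rho$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The lower bound

Let $t$ attain $\Gamma$, and let $\mathcal B$ be the set of flows with $|g|\le d_\circ$. The $\|\cdot\|_\beta$-distance from $\Delta$ to $t\mathcal B$ is $\rho_t=2e(t)/H$. If $g^*$ is the projection, put $v=(\Delta-g^*)/(\rho_td_\beta)$ on $\mathcal X$. Then $\sum d_\beta v^2=1$, and $g^*$ maximizes $\langle g,v\rangle$ over $t\mathcal B$. Hence

$$D:=\langle\Delta,v\rangle=\rho_t+tM,\qquad M:=\max_{g\in\mathcal B}\langle g,v\rangle.$$

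By linear programming duality, there is a function $f$ of the state such that $w=v+\gamma Tf-f$ satisfies $\langle d_\circ,|w|\rangle=M$. Flows are orthogonal to $\gamma Tf-f$, so $D=\langle\Delta,w\rangle$. Consequently,

$$0<D\le2M,\qquad D^2\ge4t\rho_tM,\qquad\max_{\mathcal X}|w|\le M/d_{\min}.$$

Put

$$z=\sqrt{2\log(1/d_{\min})},\qquad a=\frac D{8M(2+z)}\le\frac18,\qquad b=2a^2(1+z).$$

For large $n$, let $Q_n^\pm$ have Bernoulli rewards with means $\frac12+(\pm av-b|w|)/\sqrt n$ on $\mathcal X$, and zero rewards elsewhere.

Apply (4) with the function $\pm af/\sqrt n$. Up to a constant independent of $\pi$, we get $J(\pi)/H=\langle d^\pi,\theta_\pm\rangle$. Here $\theta_\pm=(\pm aw-b|w|)/\sqrt n$ on $\mathcal X$, and $\theta_\pm\le0$ off $\mathcal X$ for large $n$.

Give the sign a uniform prior. Using $\pi_c$ under $+$ and $\pi_\beta$ under $-$ shows that the better baseline achieves, on average,

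$$\langle d^\pi,\theta_\pm\rangle\ge\frac{aD/2-bM}{\sqrt n}.$$

Let $\lambda_n$ be the log-likelihood ratio of the data. The posterior mean of the sign is $\tanh(\lambda_n/2)$. Thus every algorithm achieves, on average, at most

$$\frac M{d_{\min}\sqrt n}\,\mathbb E\big(a|\lambda_n|/2-b\big)_+.$$

A Taylor expansion of the Bernoulli likelihood shows that, under $Q_n^\pm$, each of the $n$ terms of $\lambda_n$ is of order $n^{-1/2}$, with mean $(\pm8a^2+o(1))/n$ and variance $(16a^2+o(1))/n$. So $\lambda_n$ converges in law to $\mathcal N(\pm8a^2,16a^2)$ and has bounded second moments. With $Z$ standard normal, the last expectation converges to

$$2a^2\,\mathbb E\big(|2a+Z|-1-z\big)_+\le2a^2\,\mathbb E(|Z|-z)_+\le2a^2e^{-z^2/2}=2a^2d_{\min}.$$

The lower limit in the theorem is therefore at least

$$H\Big(\frac{aD}2-2a^2M(2+z)\Big)=\frac{HD^2}{32M(2+z)}\ge\frac{Ht\rho_t}{8(2+z)}=\frac\Gamma{4(2+z)}.$$

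### D.2 Comparison with $\Lambda$

The tasks $Q_n^\pm$ and $Q_0$ have the same occupancies and flows. Also, $\mathbb E[Y^2\mid s,a]\to1/4$ uniformly on $\mathcal X$. Hence $\Lambda(Q_n^\pm)\to\Lambda(Q_0)$.

Fix $N\ge1$. For $1\le j\le N$, put $t_j=2^{-j}/(4N)$ and let $h_j$ attain $e(t_j)$. Set $h_{N+1}=0$, $g_0=\Delta-h_1$ and $g_j=h_j-h_{j+1}$. Since $|g_j|\le2t_jd_\circ$ for $j\ge1$, this decomposition is admissible. From $e(t_j)\le\Gamma/t_j$ we obtain

$$\sigma(g_0)\le8N\Gamma,\qquad\sigma(g_j)\le12N2^j\Gamma\quad(1\le j<N),\qquad\sigma(g_N)\le4N2^N\Gamma+\sigma(\Delta).$$

Thus $\Lambda(Q_0)\le20N^2\Gamma+2^{-N}\sigma(\Delta)$. Taking $N=\lceil\log_2(2+\sigma(\Delta)/\Gamma)\rceil$ completes the proof. ∎
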